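# A Short Proof for Stochastic LQR With Disturbance Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the optimal control law for discrete-time LQR with state measurements and $p$ steps of preview of a zero-mean, finite-variance, IID disturbance. We first treat the time-varying problem on a finite horizon. The proof keeps the noise cross term in the textbook LQR identity and exchanges the order of one double sum. It needs no value function, augmented state, or backward recursion for the preview term. Next, the same identity solves the average-cost problem for stabilizable and detectable time-invariant plants, over all policies that keep the state bounded in mean square. Finally, we recover the optimal noncausal controller for such plants and show that it is the limit of the preview controllers.

## I. Introduction

This paper revisits the stochastic Linear Quadratic Regulator (LQR) in which the controller measures the disturbance $p$ steps before it acts. Liu, Lessard and Seiler solved this problem on finite and infinite horizons, allowing nonlinear and randomized policies (Theorems 2 and 3 of [1]). The optimal input is the usual LQR feedback plus a linear function of the previewed disturbances. Our purpose is to prove their result more simply.

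Several routes to such control laws are known. One stores the preview in an augmented state and analyzes a larger Riccati equation [2], [3]. Another uses the calculus of variations [4]. A third uses dynamic programming, with an induction on the quadratic, linear and constant parts of a value function [1], [5]–[7]. In particular, the time-invariant law and its cost appear in Theorem 3.2 of [6]. Value functions also yield formulas for the excess cost as a sum of squares [8], [9]. A fourth route verifies a candidate law by completing squares [1], [10]; see [11] for general noise in continuous time.

The contribution here is the proof, and the control laws are not new. First, we derive one algebraic identity for the cost (Section IV). Its expectation gives the finite-horizon theorem (Section V-A). Next, a particular terminal weight gives the infinite-horizon theorem (Section V-B). The cost in [1] has the time limit inside the expectation, so we prove this theorem almost surely. We also drop the assumption that $A$ is nonsingular, an extension anticipated in a footnote of [1]. Finally, the case $p=\infty$ gives the noncausal results (Section V-C). No result of [1] is used.

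The closest arguments are those of Åström [12, Ch. 8] and of Liu and Seiler [10]. Equation (10) below is the classical identity in [12], and the associated change of input is standard in $H_2$ control [13]. Without preview, the cross term in that identity has zero mean and is discarded. The proof in [10], adapted to finite preview in Theorem 3 of [1], is the shortest earlier one that we know. It starts from the formula for the preview term $v_t$ and uses a backward recursion for $v_t$, which needs a correction when $p$ is finite. It then rearranges the cost to expose a second telescoping sum in $v_t^\top x_t$. We replace these steps by asking which inputs in the cross term have seen the disturbance that multiplies them. Collecting those inputs produces the preview formula, so there is no candidate to guess or verify.

## II. Notation

The relations $M\succ0$ and $M\succeq0$ mean that $M$ is symmetric and positive definite or semidefinite. We write $\|z\|_M^2:=z^\top Mz$, and $\|\cdot\|$ is the Euclidean or induced norm. A Schur matrix has all its eigenvalues in the open unit disk. Summation indices are nonnegative and empty sums are zero. We abbreviate "almost surely" by a.s.

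## III. Problem Formulation

The plant is

$$x_{t+1}=A_tx_t+B_{u,t}u_t+d_t,\qquad d_t:=B_{w,t}w_t, \tag{1}$$

with an arbitrary given $x_0$. The vectors $w_t$ are independent and identically distributed (IID), with zero mean and identity covariance. For a fixed $p\ge0$, the information at time $t$ is

$$i_t:=\{x_0,\dots,x_t,w_0,\dots,w_{t+p}\}.$$

A policy $K$ specifies the distribution of each $u_t$ given $i_t$. We realize it as $u_t=k_t(i_t,\theta)$, where the random seed $\theta$ is independent of $w$. By (1),

$$x_t\text{ and }u_t\text{ are functions of }(\theta,w_0,\dots,w_{t+p}). \tag{2}$$

The finite-horizon (FH) and infinite-horizon (IH) problems are as follows.

**Problem 1 (FH).** Let $Q_t\succeq0$ and $R_t\succ0$, and set $w_j=0$ for $j\ge T$. Over all policies, minimize $\mathbb E[J_T\mid i_0]$, where

$$J_T:=\|x_T\|_{Q_T}^2+\sum_{t<T}\left(\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2\right). \tag{3}$$

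A policy is called *stabilizing* if $\sup_t\mathbb E\|x_t\|^2<\infty$.

**Problem 2 (IH).** Let all matrices be constant, with $Q\succeq0$, $R\succ0$, $(A,B_u)$ stabilizable and $(A,Q)$ detectable. Over all stabilizing policies, minimize $\mathbb E[J_\infty\mid i_0]$, where

$$J_\infty:=\limsup_{T\to\infty}\frac{S_T}{T},\qquad S_T:=\sum_{t<T}\left(\|x_t\|_Q^2+\|u_t\|_R^2\right). \tag{4}$$

The cost in [1] is written with a limit. Definition (4) agrees with it whenever that limit exists.

## IV. A Cost Identity

Starting from $P_T:=Q_T$, define the usual Riccati iteration:

$$
\begin{aligned}
H_t&:=R_t+B_{u,t}^\top P_{t+1}B_{u,t},\\
K_{x,t}&:=H_t^{-1}B_{u,t}^\top P_{t+1}A_t,\\
P_t&:=Q_t+A_t^\top P_{t+1}A_t-K_{x,t}^\top H_tK_{x,t}.
\end{aligned} \tag{5}
$$

We first recall its basic property.

**Lemma 1.** The iteration is well defined, with $H_t\succ0$ and $P_t\succeq0$. For all $x$ and $u$,

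$$\|x\|_{Q_t}^2+\|u\|_{R_t}^2+\|A_tx+B_{u,t}u\|_{P_{t+1}}^2=\|x\|_{P_t}^2+\|u+K_{x,t}x\|_{H_t}^2. \tag{6}$$

*Proof.* If $P_{t+1}\succeq0$ then $H_t\succ0$. Equating the $uu$, $ux$ and $xx$ coefficients in (6) gives exactly the three definitions in (5). Taking $u=-K_{x,t}x$ shows that $P_t\succeq0$. ∎

Let $\eta_t:=u_t+K_{x,t}x_t$ be the deviation from LQR feedback. Set $\hat A_t:=A_t-B_{u,t}K_{x,t}$ and $\Phi_{j,t}:=\hat A_j\cdots\hat A_{t+1}$, with $\Phi_{t,t}:=I$. The next lemma is purely algebraic.

**Lemma 2 (Cost Identity).** For any sequences $u$ and $w$, and any $0\le p\le\infty$,

$$J_T=\|x_0\|_{P_0}^2+\sum_{t<T}\left(\|\eta_t+f_t\|_{H_t}^2-\|f_t\|_{H_t}^2+\|d_t\|_{P_{t+1}}^2+2d_t^\top P_{t+1}r_t\right), \tag{7}$$

where

$$f_t:=H_t^{-1}B_{u,t}^\top\sum_{j=t}^{\min(t+p,\,T-1)}\Phi_{j,t}^\top P_{j+1}d_j, \tag{8}$$

$$r_j:=\Phi_{j,-1}x_0+\sum_{t<j}\Phi_{j,t}d_t+\sum_{t<j-p}\Phi_{j,t}B_{u,t}\eta_t. \tag{9}$$

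*Proof.* Let $y_j:=A_jx_j+B_{u,j}u_j$, so that $x_{j+1}=y_j+d_j$. Sum (6) along the trajectory. The terms $\|x_j\|_{P_j}^2$ telescope, leaving

$$J_T=\|x_0\|_{P_0}^2+\sum_{j<T}\left(\|\eta_j\|_{H_j}^2+\|d_j\|_{P_{j+1}}^2+2d_j^\top P_{j+1}y_j\right). \tag{10}$$

Iterating $y_j=\hat A_jx_j+B_{u,j}\eta_j$ back to time zero gives

$$y_j=r_j+\sum_{j-p\le t\le j}\Phi_{j,t}B_{u,t}\eta_t. \tag{11}$$

Insert this in the cross term of (10) and exchange the order of summation:

$$\sum_{j<T}\ \sum_{j-p\le t\le j}d_j^\top P_{j+1}\Phi_{j,t}B_{u,t}\eta_t=\sum_{t<T}f_t^\top H_t\eta_t.$$

Now (7) follows from $\|\eta_t\|_{H_t}^2+2f_t^\top H_t\eta_t=\|\eta_t+f_t\|_{H_t}^2-\|f_t\|_{H_t}^2$. ∎

The sum in (11) contains the deviations chosen with knowledge of $w_j$, and $r_j$ contains everything else. Indeed, by (2) and (9), under any policy

$$r_j\text{ is a function of }(\theta,w_0,\dots,w_{j-1}). \tag{12}$$

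## V. Main Results

### A. FH Stochastic LQR with Preview

The FH solution follows by taking the expectation of (7).

**Theorem 1** (Theorem 2 of [1]). In Problem 1, let $K_{v,t}:=H_t^{-1}B_{u,t}^\top$ and $K_{w,t}:=K_{v,t}P_{t+1}B_{w,t}$. A policy is optimal if and only if, a.s. and for every $t<T$, its input equals

$$u_t^*:=-K_{x,t}x_t-K_{w,t}w_t-K_{v,t}v_{t+1}, \tag{13}$$

where

$$v_{t+1}:=\sum_{j=t+1}^{\min(t+p,\,T-1)}\hat A_{t+1}^\top\cdots\hat A_j^\top P_{j+1}B_{w,j}w_j.$$

*Proof.* By (8), $f_t=K_{w,t}w_t+K_{v,t}v_{t+1}$, so $\eta_t+f_t=u_t-u_t^*$. The law (13) uses only $i_t$, and it has finite expected cost because it is linear.

Fix $i_0$ and any policy with finite expected cost. Its inputs are square integrable since $R_t\succ0$. Hence every term of (7) is integrable. For $t>p$, the term $d_t^\top P_{t+1}r_t$ has zero mean, because $w_t$ is independent of $(i_0,r_t)$ by (12). For $t\le p$, it does not depend on the policy, because the last sum in (9) is empty. Therefore

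$$\mathbb E[J_T\mid i_0]=c(i_0)+\sum_{t<T}\mathbb E\left[\|u_t-u_t^*\|_{H_t}^2\,\middle|\,i_0\right],$$

where $c(i_0)$ is the same for all policies. The claim follows from $H_t\succ0$. ∎

The constant $c(i_0)$ is the optimal cost, and it can be read from (7):

$$J_{T,p}^*(i_0)=\|x_0\|_{P_0}^2+2\sum_{t=0}^{\min(p,\,T-1)}d_t^\top P_{t+1}r_t+\sum_{t<T}\mathbb E\left[\|d_t\|_{P_{t+1}}^2-\|f_t\|_{H_t}^2\,\middle|\,i_0\right].$$

### B. IH Stochastic LQR with Preview

The IH gains come from the discrete-time algebraic Riccati equation (DARE), which is the fixed-point equation of (5):

$$P=Q+A^\top PA-K_x^\top HK_x,\qquad H:=R+B_u^\top PB_u,\qquad K_x:=H^{-1}B_u^\top PA.$$

The next lemma is a textbook fact unrelated to preview. We include the usual proof for completeness.

**Lemma 3.** Under the assumptions of Problem 2, the DARE has exactly one solution $P\succeq0$ for which $\hat A:=A-B_uK_x$ is Schur.

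*Proof.* Let $\Pi_k$ be the result of $k$ steps of (5) from the zero matrix. Summing (6) shows that $\|x_0\|_{\Pi_k}^2$ is the least $k$-step cost when $w=0$. This is nondecreasing in $k$ and bounded by the total cost of any stabilizing gain. Thus $\Pi_k$ converges to a solution $P\succeq0$.

By (6), $P=Q+K_x^\top RK_x+\hat A^\top P\hat A$. If $\hat Az=\lambda z$ with $|\lambda|\ge1$, this forces $Qz=0$ and $K_xz=0$. Then $Az=\lambda z$, and detectability gives $z=0$. So $\hat A$ is Schur.

For any such solution, summing (6) identifies $\|x_0\|_P^2$ as the least total cost subject to $w=0$ and $x_t\to0$. This proves uniqueness. ∎

We also use Birkhoff's ergodic theorem in the following form [14, Ch. 6]. Let $w$ be a two-sided IID sequence, and let $z_t=\varphi((w_{t+k})_{k\in\mathbb Z})$ with $\varphi$ measurable and $\mathbb E|z_0|<\infty$. Then $T^{-1}\sum_{t<T}z_t\to\mathbb Ez_0$ a.s.

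**Theorem 2** (Theorem 3 of [1], in almost sure form). In Problem 2, let $K_v:=H^{-1}B_u^\top$, $K_w:=K_vPB_w$ and $M_k:=K_v(\hat A^\top)^kPB_w$. The law

$$u_t^*:=-K_xx_t-K_ww_t-K_vv_{t+1},\qquad v_{t+1}:=\sum_{j=t+1}^{t+p}(\hat A^\top)^{j-t}PB_ww_j, \tag{14}$$

is stabilizing. Under this law, $S_T/T$ converges a.s. to

$$J_{\infty,p}^*:=\operatorname{trace}[PB_wB_w^\top]-\sum_{k=0}^p\operatorname{trace}[HM_kM_k^\top]. \tag{15}$$

Every stabilizing policy satisfies $J_\infty\ge J_{\infty,p}^*$ a.s. Hence (14) solves Problem 2, and the optimal cost does not depend on $i_0$.

*Proof.* Write (14) as $u_t^*=-K_xx_t-f_t^p$, where $f_t^p:=\sum_{k=0}^pM_kw_{t+k}$. Its closed loop is

$$x_{t+1}=\hat Ax_t+d_t-B_uf_t^p. \tag{16}$$

Extend $w$ to a two-sided IID sequence. Then (16) has the stationary, square-integrable solution $\bar x_t:=\sum_k\hat A^k(d_{t-1-k}-B_uf_{t-1-k}^p)$. The difference $x_t-\bar x_t=\hat A^t(x_0-\bar x_0)$ decays geometrically and does not affect the average cost. Thus (14) is stabilizing, and its average cost converges a.s. by the ergodic theorem.

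Now take any stabilizing policy. Apply Lemma 2 with $Q_T=P$, so that $P_t=P$ for all $t$. The signal $f_t$ in (8) is $f_t^p$ without the terms in $w_j$ for $j\ge T$. Restoring those terms gives

$$S_T=\sum_{t<T}\|u_t-u_t^*\|_H^2+\sum_{t<T}\left(\|d_t\|_P^2-\|f_t^p\|_H^2\right)+e_T, \tag{17}$$

where

$$e_T:=\|x_0\|_P^2-\|x_T\|_P^2-2\sum_{t<T\le j\le t+p}d_j^\top P\hat A^{j-t}B_u\eta_t+2\sum_{t<T}d_t^\top Pr_t.$$

The state has bounded second moments. So do $y_t=x_{t+1}-d_t$, $B_u\eta_t=y_t-\hat Ax_t$ and, by (11), $r_t$. The first sum in $e_T$ has at most $k$ terms with $j-t=k$, and $\sum_kk\|\hat A^k\|<\infty$. Its mean absolute value is therefore bounded in $T$. By (12), the terms of the last sum have zero mean, are uncorrelated, and have bounded variances $\mathbb E\|B_w^\top Pr_t\|^2$. Hence $\mathbb E|e_T|=O(\sqrt T)$, and $e_T/T\to0$ a.s. along some subsequence.

Divide (17) by $T$ and pass to this subsequence. The middle term tends a.s. to (15) by the ergodic theorem. The first term is nonnegative, so $J_\infty\ge J_{\infty,p}^*$ a.s. Under (14) the first term is zero, so the limit already shown to exist equals $J_{\infty,p}^*$. ∎

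The same proof applies if stability is defined conditionally on $i_0$, since fixing $w_0,\dots,w_p$ only turns the first $p+1$ terms $d_t^\top Pr_t$ into constants. Taking expectations in (17) also shows that (14) minimizes $\limsup_T\mathbb E[S_T]/T$ over stabilizing policies. Unlike the FH minimizer, the IH minimizer is not unique: adding a constant to $u_0$ leaves the average cost unchanged. Almost sure optimality without preview is classical; see [15] for the continuous-time case.

### C. Relation to Optimal Noncausal Controller

The noncausal law is (14) with $p=\infty$, that is, $u_t^{nc}:=-K_xx_t-f_t^\infty$. Its optimality is known from Theorem 11.2.1 of [16] and Theorem 1 of [10]. The convergence statements below correspond to Theorems 5 and 6 and the cost formula in Corollary 1 of [1].

**Corollary 1.** Let the plant and weights satisfy the assumptions of Problem 2.

1. For a fixed $w\in\ell_2$, the noncausal law gives $x\in\ell_2$. Its input is the unique minimizer of $\sum_{t\ge0}(\|x_t\|_Q^2+\|u_t\|_R^2)$.
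2. For a fixed $w\in\ell_2$, the closed-loop input $u^p$ of (14) converges to $u^{nc}$ in $\ell_2$ as $p\to\infty$. In particular, it converges uniformly in $t$.
3. Let $w$ be IID as in Section III. Set $Y:=K_v^\top HK_v$ and let $X$ solve $X=\hat A^\top X\hat A+PB_wB_w^\top P$. The average cost of the noncausal law is a.s. equal to $J_{\infty,nc}^*:=\operatorname{trace}[PB_wB_w^\top]-\operatorname{trace}[YX]$. Moreover,
$$J_{\infty,p}^*-J_{\infty,nc}^*=\operatorname{trace}\left[Y(\hat A^\top)^{p+1}X\hat A^{p+1}\right],$$
which tends to zero geometrically.

*Proof.* 1) Since $\sum_k\|M_k\|<\infty$, we have $f^\infty\in\ell_2$. By (16), the noncausal law gives $x,u\in\ell_2$.

Any input with finite cost has $u,Qx\in\ell_2$. By detectability, choose $L$ with $A+LQ$ Schur. Then $x_{t+1}=(A+LQ)x_t-LQx_t+B_uu_t+d_t$ shows that $x,\eta\in\ell_2$. Let $T\to\infty$ in (7) with $Q_T=P$ and $p=\infty$. The signal $f$, extended by zero, tends to $f^\infty$ in $\ell_2$. Also $r\in\ell_2$ does not depend on the input. So the cost equals $\sum_t\|\eta_t+f_t^\infty\|_H^2$ plus a constant.

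2) The system (16) is stable. Hence there is a constant $C$, independent of $p$, such that

$$\|u^p-u^{nc}\|_{\ell_2}\le C\|f^p-f^\infty\|_{\ell_2}\le C\|w\|_{\ell_2}\sum_{k>p}\|M_k\|\to0.$$

3) The proof of (15) also applies to $p=\infty$, because every series over the lag $k$ has geometrically decaying coefficients. Since $X=\sum_k(\hat A^\top)^kPB_wB_w^\top P\hat A^k$, the full series in (15) equals $\operatorname{trace}[YX]$. Its tail over $k>p$ is the stated difference. ∎

## VI. Example

Take the scalar data $A=B_u=B_w=Q=1$ and $R=2$. Then $P=2$, $H=4$ and $K_x=\hat A=1/2$. For $T=2$, $Q_2=2$ and $x_0=0$, substituting $u_t=\eta_t-x_t/2$ into (3) gives

$$J_2=\left(4\eta_0^2+4\eta_0w_0+2\eta_0w_1\right)+\left(4\eta_1^2+4\eta_1w_1\right)+2\left(w_0^2+w_0w_1+w_1^2\right).$$

No term couples $\eta_0$ to $\eta_1$, so each can be chosen separately. The best $\eta_1$ is $-w_1/2$. If $p=0$, the term $2\eta_0w_1$ has zero mean and the best $\eta_0$ is $-w_0/2$. If $p\ge1$, the controller can exploit that term and the best $\eta_0$ is $-w_0/2-w_1/4$. Both cases agree with (13).

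On the infinite horizon, $M_k=2^{-k-1}$ and (15) gives $J_{\infty,p}^*=(2+4^{-p})/3$. The cost is $1$ for $p=0$ and $3/4$ for $p=1$, and it decreases to the noncausal value $2/3$.

## VII. Conclusion

This paper derived the stochastic LQR preview controller from the cross term of the classical LQR identity. Inputs chosen before a disturbance is revealed are uncorrelated with it. The remaining inputs, collected by time, give the feedforward law. The resulting identity covers the finite-horizon problem and, under stabilizability and detectability, the average-cost and noncausal problems.

## References

[1] J. Liu, L. Lessard, and P. Seiler, "Stochastic LQR design with disturbance preview," arXiv:2412.06662, 2024.

[2] M. Tomizuka and D. E. Whitney, "Optimal discrete finite preview problems (why and how is future information important?)," *J. Dynamic Systems, Measurement, and Control*, vol. 97, no. 4, pp. 319–325, 1975.

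[3] A. J. Hazell and D. J. N. Limebeer, "A framework for discrete-time $H_2$ preview control," *J. Dynamic Systems, Measurement, and Control*, vol. 132, no. 3, 031005, 2010.

[4] A. Hać, "Optimal linear preview control of active vehicle suspension," *Vehicle System Dynamics*, vol. 21, no. 1, pp. 167–195, 1992.

[5] G. Goel and B. Hassibi, "The power of linear controllers in LQR control," in *IEEE Conference on Decision and Control*, 2022, pp. 6652–6657.

[6] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," arXiv:2006.07569, 2020.

[7] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," arXiv:2003.00189, 2020.

[8] R. Zhang, Y. Li, and N. Li, "On the regret analysis of online LQR control with predictions," in *American Control Conference*, 2021, pp. 697–703.

[9] L.-B. Fiechtner and J. Blanchet, "Regret-optimal linear-quadratic control under distributional drift," arXiv:2610.09220, 2026.

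[10] J. Liu and P. Seiler, "Robust regret optimal control," *Int. J. Robust and Nonlinear Control*, vol. 34, no. 7, pp. 4532–4553, 2024.

[11] T. E. Duncan and B. Pasik-Duncan, "A direct approach to linear-quadratic stochastic control," *Opuscula Mathematica*, vol. 37, no. 6, pp. 821–827, 2017.

[12] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[13] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Automatic Control*, vol. 34, no. 8, pp. 831–847, 1989.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[15] E. L. Presman, "Optimality almost surely and in probability for a stochastic linearly quadratic regulator," *Theory of Probability and Its Applications*, vol. 42, no. 3, pp. 531–535, 1998.

[16] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control: A Unified Approach to $H_2$ and $H_\infty$ Theories*. SIAM, 1999.
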